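# A min–max formula for maximum likelihood estimation in oncogenetic tree models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine the maximum likelihood parameters of an oncogenetic tree model with hidden events, including the cases in which they lie on the boundary of the parameter space. Earlier formulae apply only if the solution of the likelihood equations happens to consist of probabilities. We assume only that each hidden vertex has at least two children and that each alteration is observed at least once. For a fixed tree, the estimate is then unique and is given by a min–max formula in the roots of univariate polynomials. Each further binary digit of accuracy costs a number of arithmetic operations linear in the size of the tree. For $n$ alterations and $N$ tumours, we also maximize the log-likelihood over all topologies, up to an additive error $\varepsilon$, in time $2^n\,\mathrm{poly}(n,N,1/\varepsilon)$. The base 2 is optimal under the strong exponential time hypothesis.

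*Keywords:* Isotonic regression; Loss tomography; Maximum likelihood; Oncogenesis; Tree model.

## 1. INTRODUCTION

Tree models for the accumulation of genetic alterations in tumours go back to Desper et al. (1999, 2000). In the model of Desper et al. (2000), the alterations are the leaves of a tree, and the inner vertices stand for hidden precursor events. Von Heydebreck et al. (2004) solved the likelihood equations of this model in closed form for binary trees. Their solution is the maximum likelihood estimate provided that it is defined and that none of its edge parameters exceeds one. They report that values above one do occur in applications. In that case they contract all offending edges and refit numerically. The topology is chosen by enumeration or by a local search.

The same model describes packet losses in multicast networks. In that setting, Cáceres et al. (1999) had reduced the likelihood equations for trees of any degree to one polynomial equation per vertex. Deng et al. (2016) showed that the model is an exponential family, so that an admissible solution of these equations is the unique estimate. They also list the data for which this approach can miss the global maximum. For such data they suggest taking more observations, projecting onto the parameter space, or searching its boundary. For other latent tree models, exact solutions that include the boundary have been obtained for three observed variables (Allman et al., 2019; Hill et al., 2024). As regards the topology, Duffield et al. (2002) proved consistency of maximum likelihood in the multicast model. The corresponding optimization problem in phylogenetics is NP-hard (Chor and Tuller, 2006; Roch, 2006).

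In this article, we remove the admissibility condition from the results of von Heydebreck et al., Cáceres et al. and Deng et al. Suppose that hidden vertices have at least two children and that every alteration is observed. Theorem 1 gives the maximum likelihood estimate over the whole closed parameter space, proves its uniqueness, and expresses the maximal log-likelihood as a single integral. Theorem 2 computes the estimate without searching the exponentially many faces of the parameter space. Theorem 3 uses the same representation of the likelihood to replace the enumeration of $2^{\Theta(n\log n)}$ topologies by a computation of length $2^n\,\mathrm{poly}(n,N,1/\varepsilon)$, at a loss of at most $\varepsilon$ in log-likelihood. Theorem 4 is a conditional lower bound with the same base. An example with four alterations shows that contraction and projection can both miss the maximum.

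Several of the tools are classical. We start from the variational form of the log-likelihood that underlies the EM algorithm (Neal and Hinton, 1998). Min–max formulae and the optimization of one level set at a time come from isotonic regression (Robertson et al., 1988), as does the simultaneous bisection in Theorem 2 (Hochbaum and Queyranne, 2003; Stout, 2013). Thompson (1962) used pooling on a tree to deal with negative estimates of variance components. Theorem 3 follows the acceleration of the Steiner tree recursion by Björklund et al. (2007). The new step is identity (3.2), which makes these methods applicable to the present likelihood.

## 2. THE MODEL

Let $T$ be a rooted tree with vertex set $V$, root $r$ and leaf set $L\subseteq V\setminus\{r\}$, where $|L|=n$. The remaining vertices are called *hidden*. We write $v'$ for the parent of $v$, $Ch(v)$ for its set of children, and $L_v$ for the set of leaves of the subtree rooted at $v$. The edge leading to $v\ne r$ carries a parameter $p_v\in[0,1]$. Binary variables $X_v$ are generated from the root downwards, with independent transitions given by

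$$
X_r=1,\qquad \Pr(X_v=1\mid X_{v'}=1)=p_v,\qquad \Pr(X_v=1\mid X_{v'}=0)=0 .
$$

The data are the profiles $x_1,\dots,x_N\in\{0,1\}^L$ of $N$ independent tumours. The log-likelihood is $N\ell(p)$, where

$$
\ell(p)=\frac1N\sum_{j=1}^N\log \Pr\nolimits_p\big((X_l)_{l\in L}=x_j\big).
$$

For $S\subseteq L$, let $g(S)$ be the fraction of tumours with at least one alteration from $S$. We put $g_v=g(L_v)$ for $v\neq r$.

Throughout, we assume that **every hidden vertex has at least two children, and $g_l>0$ for every leaf $l$.** Both assumptions are normalizations. An alteration that is never observed can be given $p_l=0$ and removed. Two edges in series enter the likelihood only through the product of their parameters. The root may have any positive number of children. We do not assume that the data were generated by the model.

## 3. MAXIMUM LIKELIHOOD ESTIMATION

### 3.1 An integral form of the likelihood

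Let $\mathcal A$ be the set of vectors $(A_v)_{v\in V}$ satisfying

$$
A_r=1,\qquad g_v\le A_v\le A_{v'}\quad(v\ne r),\qquad A_l=g_l\quad(l\in L).
$$

We call $A_v$ the *level* of $v$. It is a candidate for the marginal probability of the event at $v$. Define

$$
J(A)=\sum_{v\ne r}\int_{A_v}^{A_{v'}}\log\Big(1-\frac{g_v}{a}\Big)\,da. \tag{3.1}
$$

All these integrals are finite. Let $D(x\Vert y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\in[0,\infty]$ be the binary Kullback–Leibler divergence, with the usual conventions at $0$ and $1$.

**PROPOSITION 1** *For every $p\in[0,1]^{V\setminus\{r\}}$,*

$$
\ell(p)=\max_{A\in\mathcal A}\Big\{J(A)-\sum_{v\ne r}A_{v'}\,D\big(A_v/A_{v'}\,\Vert\,p_v\big)\Big\}, \tag{3.2}
$$

*where both sides may equal $-\infty$.*

This proposition and the four theorems below are proved in the Appendix. By (3.2), the parameters $p_v=A_v/A_{v'}$ satisfy $\ell(p)\ge J(A)$, and $\max_p\ell(p)=\max_{\mathcal A}J$.

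### 3.2 The maximum for a fixed tree topology

A *cut* of a hidden vertex $v$ is a set $K$ of proper descendants of $v$ such that the sets $L_u$, $u\in K$, partition $L_v$. For example, $Ch(v)$ and $L_v$ are cuts. Consider the equation

$$
1-\frac{g_v}{a}=\prod_{u\in K}\Big(1-\frac{g_u}{a}\Big),\qquad a\ge g_v. \tag{3.3}
$$

It is equivalent to a polynomial equation of degree at most $|K|-1$, and for $K=Ch(v)$ it is the equation of Cáceres et al. (1999). If $\sum_{u\in K}g_u>g_v$, it has exactly one solution $\rho(v,K)$ (see Section A.2). Otherwise it has none, and we set $\rho(v,K)=\infty$. Define the *thresholds*

$$
t_r=1,\qquad t_l=g_l\quad(l\in L),\qquad t_v=\max_{K\text{ a cut of }v}\rho(v,K)\quad(v\text{ hidden}).
$$

We also define positive functions of $a>0$, working from the leaves upwards. For a leaf, $M_l(a)=1-g_l/a$ if $a>g_l$, and $M_l(a)=1$ otherwise. For the other vertices,

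$$
P_v(a)=\prod_{c\in Ch(v)}M_c(a),\qquad
M_v(a)=\begin{cases}\max\{1-g_v/a,\;P_v(a)\}, & v\text{ hidden},\\ P_r(a), & v=r.\end{cases} \tag{3.4}
$$

**THEOREM 1** *For every tree and every data set satisfying the two assumptions of Section 2, the likelihood has exactly one maximizer in $[0,1]^{V\setminus\{r\}}$. It is given by*

$$
\hat p_v=\frac{\hat A_v}{\hat A_{v'}},\qquad \hat A_v=\min\{t_u:\ u\text{ lies on the path from }r\text{ to }v\}, \tag{3.5}
$$

*where the path includes both endpoints. The maximal value is*

$$
\ell(\hat p)=\int_0^1\log M_r(a)\,da. \tag{3.6}
$$

All $\hat p_v$ are positive, so the theorem also applies to the parameter space $(0,1]^{V\setminus\{r\}}$ of Desper et al. (2000). The edge leading to $v$ is contracted, that is $\hat p_v=1$, exactly if $t_v\ge\hat A_{v'}$.

The earlier formulae concern the case in which the numbers $\rho(v,Ch(v))$ are the hidden levels of a vector in $\mathcal A$. In that case $\hat A_v=t_v=\rho(v,Ch(v))$ (see Section A.2). If moreover $v$ has just two children $c_1,c_2$, then

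$$
\hat A_v=\frac{g_{c_1}g_{c_2}}{g_{c_1}+g_{c_2}-g_v},\qquad 1-\frac{g_{c_1}}{\hat A_v}=\frac{g_v-g_{c_1}}{g_{c_2}}. \tag{3.7}
$$

The last quotient is the estimate $n_{e_1}/m_{e_2}$ in Proposition A.1 of von Heydebreck et al. (2004).

A vertex may have exponentially many cuts, but they need not be listed.

**THEOREM 2** *In the setting of Theorem 1, suppose that the frequencies $g_v$ are given, and let $0<\varepsilon<1$. Then all $\hat p_v$ can be computed to within $\varepsilon$ by a total of $O(n\log(2N/\varepsilon))$ rational arithmetic operations and comparisons.*

### 3.3 The maximum over all tree topologies

Let $\ell^*$ be the maximum of $\ell$ over all trees with leaf set $L$ and all parameter values. The constraints $p_v\le1$ couple the estimates in different parts of a tree. In (3.1), however, the contribution of a subtree depends on the rest of the tree only through the level of the vertex to which it is attached. This permits a recursion over sets of alterations and levels.

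**THEOREM 3** *Given the data and $0<\varepsilon\le1$, a tree model with log-likelihood at least $N\ell^*-\varepsilon$ can be computed deterministically in time $2^n\,\mathrm{poly}(n,N,1/\varepsilon)$.*

The strong exponential time hypothesis (Impagliazzo and Paturi, 2001) states that there is no $\delta\in(0,1)$ such that, for every fixed $k$, satisfiability of $k$-CNF formulae in $m$ variables can be decided in time $(2-\delta)^m\,\mathrm{poly}(m)$.

**THEOREM 4** *Fix $0<\kappa\le1$. It is NP-hard to find a topology whose maximized log-likelihood is at least $N\ell^*-N^{1-\kappa}$. If this can be done in time $(2-\delta)^n\,\mathrm{poly}(n,N)$ for some $\delta\in(0,1)$, then the strong exponential time hypothesis is false.*

## 4. EXAMPLES

In this section, frequencies and levels are given in units of $1/N$.

### 4.1 Contraction and projection can miss the maximum

Let the root have a single child $u$, with $Ch(u)=\{v,w\}$, $Ch(v)=\{1,2\}$ and $Ch(w)=\{3,4\}$. Take $N=64$ tumours, with alterations as follows.

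| Alteration | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Present in tumours | 1–9 | 7–16 | 2–17 | 13–28 |

The leaf frequencies are $9,10,16,16$, and $(g_v,g_w,g_u)=(16,27,28)$. Formula (3.7) gives the levels $30$, $51.2$ and $28.8$ at $v$, $w$ and $u$. The unconstrained estimates of $p_v$ and $p_w$ therefore both exceed one. Contracting all offending edges sets $p_v=p_w=1$, and so does projection onto the unit cube.

To apply Theorem 1, note that $t_v=30<32<51.2=t_w$. By (A.4) in the Appendix, at level $a=32$ we have $M_v=1/2$ and $M_w=1/4$. Hence $P_u=1/8=1-28/32$, and (A.4) gives $t_u=32$. The unique maximum likelihood estimate is

$$
(\hat p_u,\hat p_v,\hat p_w)=\big(\tfrac12,\tfrac{15}{16},1\big),\qquad
(\hat p_1,\hat p_2,\hat p_3,\hat p_4)=\big(\tfrac3{10},\tfrac13,\tfrac12,\tfrac12\big).
$$

Thus both earlier rules remove the cluster $\{1,2\}$, whereas maximum likelihood retains it.

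### 4.2 There is no formula in radicals

Take six alterations and $N=21$ tumours, one for each three-element subset and one without alterations. Sets of sizes $1,\dots,6$ then have frequencies $10,16,19,20,20,20$. Let $T$ be any tree whose root has a single child $u$. In particular, all hidden vertices may be binary.

With $x=1-10/a$, equation (3.3) for the cut $L_v$ reads $10(1+x+\dots+x^{|L_v|-1})=g_v$. For $v=u$, the solution is the root $\xi\in(0.5,0.51)$ of $x+x^2+\dots+x^5=1$. It corresponds to a level $a\in(20,21)$. For every other hidden vertex $v$, the left side at $\xi$ is smaller than $g_v$, so $t_v>a$. By (A.4), $P_u(a)=\xi^6=1-g_u/a$, and therefore $t_u=a$.

Theorem 1 now gives $\hat p_l=1-\xi$ for every leaf. The number $1/\xi$ is a root of $y^5-y^4-y^3-y^2-y-1$, whose Galois group over $\mathbb Q$ is $S_5$ (Martin, 2004). Even for binary trees, the estimate therefore cannot in general be expressed by radicals.

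## 5. DISCUSSION

We have shown that maximum likelihood estimation on a fixed oncogenetic tree separates into one combinatorial problem for each level $a$. The recursion (3.4) solves these problems, and their solutions fit together into a single ordered vector of levels. Undefined or inadmissible solutions of the likelihood equations need no separate treatment. This matters when topologies are compared, because consistency of the unconstrained estimates under the true tree says nothing about their admissibility under a competing tree. The results apply unchanged to loss tomography on a multicast tree with a single source and independent losses.

The proofs use complete profiles and the fact that an observed alteration implies all its hidden precursors. They do not cover missing entries or false positive observations. Theorem 3 allows an additive error, and its running time is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$. Theorem 4 is a statement about worst-case data, and does not exclude fast recovery of a tree from data that it has generated.

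## APPENDIX A

### A.1 Proof of Proposition 1

For $v\neq r$, let $y_{vj}=1$ if tumour $j$ has an alteration in $L_v$, and $y_{vj}=0$ otherwise. Put $y_{rj}=1$. Choose numbers $s_v\in[0,1]$, $v\ne r$, with $s_l=0$ for all leaves. Define a distribution $Q_j$ of $(X_v)_{v\in V}$ from the root downwards:

- if $y_{vj}=1$, then $X_v=1$;
- if $y_{vj}=0$ and $X_{v'}=0$, then $X_v=0$;
- if $y_{vj}=0$ and $X_{v'}=1$, then $X_v=1$ with probability $s_v$, independently of the earlier choices.

Since $y_{vj}\le y_{v'j}$, every configuration in the support of $Q_j$ satisfies $X_v\le X_{v'}$. Its leaf values are $x_j$. Put $A_v=N^{-1}\sum_jQ_j(X_v=1)$. Averaged over $j$, the third case occurs at $v$ with probability $A_{v'}-g_v$, so

$$
A_v=g_v+s_v(A_{v'}-g_v). \tag{A.1}
$$

Hence $A\in\mathcal A$, and every element of $\mathcal A$ arises from some choice of $s$.

Gibbs' inequality gives

$$
\log\Pr\nolimits_p(x_j)\ \ge\ E_{Q_j}\log\Pr\nolimits_p\big((X_v)_{v\in V}\big)+\operatorname{Ent}(Q_j), \tag{A.2}
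$$

where $\operatorname{Ent}$ denotes entropy. Equality holds if $Q_j$ is the conditional distribution of $(X_v)_{v\in V}$ given $x_j$. Let $h$ be the binary entropy function. By the chain rule for entropy, the average over $j$ of the right side of (A.2) is

$$
\sum_{v\ne r}\big\{A_v\log p_v+(A_{v'}-A_v)\log(1-p_v)+(A_{v'}-g_v)h(s_v)\big\}.
$$

The first two terms in the braces add up to $-A_{v'}h(A_v/A_{v'})-A_{v'}D(A_v/A_{v'}\Vert p_v)$. Put $\psi_v(a)=(a-g_v)\log(a-g_v)-a\log a$. Using (A.1) and cancelling the two terms $(A_{v'}-A_v)\log(A_{v'}-A_v)$, we obtain

$$
(A_{v'}-g_v)h(s_v)-A_{v'}h(A_v/A_{v'})=\psi_v(A_{v'})-\psi_v(A_v).
$$

The derivative of $\psi_v$ is $\log(1-g_v/a)$. Thus $\ell(p)$ is at least the expression in braces in (3.2), for every $A\in\mathcal A$. If $\ell(p)=-\infty$, this proves the claim.

Otherwise, it suffices to find one $s$ for which every $Q_j$ is the conditional distribution. Let $q_v=\Pr_p(X_l=0\text{ for all }l\in L_v\mid X_{v'}=1)$. Given $x_j$, all vertices with $y_{vj}=1$ are in state 1. The subtrees branching off from these vertices are independent, and each is conditioned to contain no leaf event. Let $v$ be a hidden vertex in such a subtree. Given $X_{v'}=1$, the event $X_v=1$ has conditional probability

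$$
s_v=\frac{p_v}{q_v}\prod_{c\in Ch(v)}q_c .
$$

If it occurs, the subtrees at the children of $v$ are again independent and conditioned in the same way. If $q_v=0$, the situation $X_{v'}=1$, $y_{vj}=0$ has conditional probability zero, and we take $s_v=0$. These numbers do not depend on $j$, as required. ∎

### A.2 Proof of Theorem 1

*Step 1: thresholds.* Let $K=\{u_1,\dots,u_d\}$ be a cut of a hidden vertex $v$. Then $d\ge2$ and $0<g_{u_i}\le g_v\le\sum_i g_{u_i}$. The function

$$
B_K(a)=a\Big\{1-\prod_{i=1}^d\Big(1-\frac{g_{u_i}}a\Big)\Big\}=\sum_{i=1}^d g_{u_i}\prod_{j<i}\Big(1-\frac{g_{u_j}}a\Big)
$$

is continuous on $[g_v,\infty)$. It is strictly increasing there, because all summands are non-decreasing and the second is strictly increasing. Moreover, $B_K(g_v)\le g_v$, and $B_K(a)\to\sum_i g_{u_i}$ as $a\to\infty$. Equation (3.3) says that $B_K(a)=g_v$. This justifies the definition of $\rho(v,K)$ and shows that

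$$
1-\frac{g_v}a-\prod_{u\in K}\Big(1-\frac{g_u}a\Big)\quad\text{has the sign of}\quad a-\rho(v,K)\qquad(a\ge g_v). \tag{A.3}
$$

For $a>g_v$, all factors $1-g_u/a$ below $v$ are positive, and expanding (3.4) gives $P_v(a)=\max_K\prod_{u\in K}(1-g_u/a)$. By (A.3), $1-g_v/a-P_v(a)$ then has the sign of $a-t_v$. For $0<a\le g_v$, this difference is negative and $a\le t_v$. Consequently, for all $a>0$,

$$
a>t_v\iff 1-\frac{g_v}a>P_v(a),\qquad\qquad a<t_v\ \Longrightarrow\ 1-\frac{g_v}a<P_v(a). \tag{A.4}
$$

*Step 2: an upper bound at each level.* Let $A\in\mathcal A$ and $0<a<1$. For $v\ne r$ with $A_{v'}\ge a$, let $R_v(a)$ be the product of $1-g_u/a$ over all $u$ in the subtree rooted at $v$, including $v$, for which $A_u<a\le A_{u'}$. Put $R_r=\prod_{c\in Ch(r)}R_c$. These products are positive, and (3.1) becomes

$$
J(A)=\int_0^1\log R_r(a)\,da. \tag{A.5}
$$

For a leaf, $R_l(a)=M_l(a)$. For a hidden vertex,

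$$
R_v(a)=\begin{cases}1-g_v/a, & A_v<a,\\ \prod_{c\in Ch(v)}R_c(a), & A_v\ge a.\end{cases} \tag{A.6}
$$

Comparison with (3.4) gives $R_v(a)\le M_v(a)$ by induction from the leaves. In particular, $R_r(a)\le M_r(a)$.

*Step 3: the bound is attained at all levels simultaneously.* For $v\neq r$ we have $\hat A_v=\min(\hat A_{v'},t_v)$ and $t_v\ge g_v$. Since the frequencies $g_v$ are at most one and do not increase towards the leaves, induction from the root shows that $\hat A\in\mathcal A$.

Take $A=\hat A$, and let $v$ be hidden with $\hat A_{v'}\ge a$. Then $\hat A_v<a$ holds exactly if $t_v<a$. By (A.4), the case that applies in (A.6) is one that attains the maximum in (3.4). Induction gives $R_r(a)=M_r(a)$. Therefore

$$
J(\hat A)=\int_0^1\log M_r(a)\,da=\max_{\mathcal A}J .
$$

*Step 4: uniqueness.* Let $A\in\mathcal A$ differ from $\hat A$. Choose $v$ closest to the root with $A_v\ne\hat A_v$. Then $v$ is hidden and $A_{v'}=\hat A_{v'}$. Let $a$ lie strictly between $A_v$ and $\hat A_v$, so that $a<A_{v'}$, and form the products $R$ from $A$.

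- If $A_v<a<\hat A_v$, then $a<t_v$. Hence $R_v(a)=1-g_v/a<P_v(a)\le M_v(a)$.
- If $\hat A_v<a<A_v$, then $\hat A_v<\hat A_{v'}$, so $t_v=\hat A_v<a$. Hence $R_v(a)\le P_v(a)<1-g_v/a=M_v(a)$.

Every proper ancestor $u$ of $v$ has $A_u>a$, so $R_u(a)$ is the product of the values at its children. As all factors are positive, the strict inequality passes up to the root. It holds on an interval of levels, and (A.5) gives $J(A)<J(\hat A)$.

Finally, (3.2) shows that $\ell(p)\le J(\hat A)$, with equality for $p=\hat p$. If equality holds for some $p$, the maximizing vector in (3.2) must be $\hat A$. Since $\hat A_{v'}>0$, all the divergences must then vanish, and so $p=\hat p$. ∎

To recover the earlier formulae, suppose that the numbers $\rho_v=\rho(v,Ch(v))$ are the hidden levels of a vector in $\mathcal A$. Assume inductively that $t_c=\rho_c$ for the hidden children of $v$. For $a>\rho_v$, every child then has $M_c(a)=1-g_c/a$, and (A.3) and (A.4) give $a>t_v$. Since $t_v\ge\rho_v$ by definition, we get $t_v=\rho_v$. Hence $\hat A_v=\rho_v$ for all hidden $v$.

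### A.3 Proof of Theorem 2

After $i$ rounds, we know for every $v$ the interval of the form $[j2^{1-i},(j+1)2^{1-i})$, with $j$ an integer, that contains $\hat A_v$. Initially all intervals are $[0,2)$.

To carry out a round, delete the edges whose endpoints have different intervals. Let $\Gamma$ be one of the resulting components, with interval $[\alpha,\beta)$ and midpoint $a$. If $c\notin\Gamma$ is a child of a vertex of $\Gamma$, then $\hat A_c<\alpha\le\hat A_{c'}$. Thus $t_c=\hat A_c<a$, and $M_c(a)=1-g_c/a$. Starting from these values, one upward pass evaluates (3.4) at $a$ throughout $\Gamma$. By (A.4), this decides whether $t_v<a$ for each hidden $v\in\Gamma$. For the leaves and the root, $t_v$ is known.

Every proper ancestor $u$ of the top vertex of $\Gamma$ satisfies $t_u\ge\hat A_u\ge\beta>a$. By (3.5), a vertex $v\in\Gamma$ therefore has $\hat A_v<a$ exactly if $t_u<a$ for some $u$ on the path from the top of $\Gamma$ to $v$. One downward pass halves all intervals in $\Gamma$. The tree has at most $2n$ vertices, and each edge is used a bounded number of times, so a round takes $O(n)$ operations.

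Stop when the intervals have length at most $\varepsilon/N$, and let $U_v=\hat A_v+e_v$ be their upper endpoints. Since $0\le e_v\le\varepsilon/N$ and $U_{v'}\ge1/N$,

$$
\big|U_v/U_{v'}-\hat p_v\big|=|e_v-\hat p_ve_{v'}|/U_{v'}\le\varepsilon. \qquad ∎
$$

### A.4 Proof of Theorem 3

We use the following result of Björklund et al. (2007). If $\phi$ maps the subsets of an $n$-element set to $\{0,\dots,B\}$, then all values $\min_{U\subseteq S}\{\phi(U)+\phi(S\setminus U)\}$ can be computed in total time $2^n\,\mathrm{poly}(n,B)$.

Inserting edges with parameter one does not change a model. We may therefore restrict attention to trees in which the root has one child and every hidden vertex has two. Such a tree has $2n-1$ edges. By Proposition 1, $-\ell^*$ is the minimum of $-J(A)$ over these trees and their level vectors.

Let $G=N^2\lceil6n/\varepsilon\rceil^2$, and call the multiples of $1/G$ in $[0,1]$ the *grid*. All $g(S)$ lie on the grid. Rounding every level up to the grid therefore preserves membership in $\mathcal A$. The only new part of the interval of integration for $v$ is an interval of length at most $1/G$ immediately above $A_{v'}$. On this part, $-\log(1-g_v/a)\le-\log(a-A_{v'})$. Since $-\log(1-g_v/a)$ is non-negative, rounding increases $-J$ by at most $2n(1+\log G)/G$.

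For non-empty $S$ and grid points $g(S)\le b\le a$, the number $-\int_b^a\log(1-g(S)/t)\,dt$ lies between $0$ and $h(g(S))<1$. Using the antiderivative from Section A.1, compute an integer $W(S,b,a)\in\{0,\dots,G\}$ within distance one of $G$ times this number. For grid points $a\ge g(S)$, define $F(\{l\},a)=W(\{l\},g_l,a)$ and, for $|S|\ge2$,

$$
F(S,a)=\min_{g(S)\le b\le a}\Big\{W(S,b,a)+\min_{\emptyset\ne U\subsetneq S}\big[F(U,b)+F(S\setminus U,b)\big]\Big\}, \tag{A.7}
$$

where $b$ runs over the grid. By induction, $F(S,a)$ is the minimum of $\sum_vW(L_v,A_v,A_{v'})$ over all binary subtrees with leaf set $S$ and admissible grid levels that are attached to a vertex at level $a$. In particular, $F(S,a)<2nG$.

Tracing back from $F(L,1)$ gives a tree and a level vector $A$. The use of $W$ changes the objective $-J$ of any candidate by at most $2n/G$. The parameters $p_v=A_v/A_{v'}$ therefore satisfy

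$$
\ell(p)\ \ge\ J(A)\ \ge\ \ell^*-\frac{2n(3+\log G)}G\ \ge\ \ell^*-\frac{6n}{\sqrt G}\ \ge\ \ell^*-\frac\varepsilon N .
$$

It remains to evaluate (A.7), which we do in order of increasing $k=|S|$. For fixed $k$ and $b$, let $\phi(U)=F(U,b)$ if $0<|U|<k$ and $g(U)\le b$, and let $\phi(U)=4nG$ otherwise. One application of the cited result gives the inner minimum in (A.7) for all $S$ with $|S|=k$ and $g(S)\le b$. At most $n(G+1)$ applications are needed. The remaining work, including the trace-back, takes time $2^n\,\mathrm{poly}(n,G)$. ∎

### A.5 Proof of Theorem 4

Fix $k\ge3$ and an odd integer $d\ge k+2$. Let $\Phi$ be a $k$-CNF formula in variables $z_1,\dots,z_m$, without repeated clauses. Put $n=m+2$ and $L=\{1,\dots,n\}$, and identify subsets of $L$ with vectors in $\{0,1\}^n$. Define

$$
f(z)=z_{m+1}z_{m+2}\,\big(1-2\cdot\#\{\text{clauses violated by }z_1,\dots,z_m\}\big).
$$

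Then $f(S)=1$ if $S$ contains $m+1$ and $m+2$ and encodes a satisfying assignment. Otherwise $f(S)\le0$. Multilinear expansion gives $f(S)=\sum_{U\subseteq S}c_U$. The integers $c_U$ vanish unless $2\le|U|\le d$, and they satisfy $|c_U|\le C:=1+2^{k+1}(2m+1)^k$.

*The data.* Put $\lambda=4Cn^{d+1}$, $\gamma=1/\lambda$ and $\eta=2(n\gamma)^{d+1}$. Then $\eta C=\gamma^d/2$ and $n\gamma\le1/4$. Define

$$
\mu(U)=\begin{cases}\gamma^{|U|}+(-1)^{|U|}\eta c_U, & |U|\le d,\\ 0, & |U|>d,\end{cases}
\qquad
\pi(R)=\sum_{U\supseteq R}(-1)^{|U\setminus R|}\mu(U).
$$

For $|U|\le d$ we have $\frac12\gamma^{|U|}\le\mu(U)\le\frac32\gamma^{|U|}$. Hence, for $|R|\le d$,

$$
\pi(R)\ge\gamma^{|R|}\Big(\frac12-\frac32\sum_{i\ge1}(n\gamma)^i\Big)\ge0,
$$

while $\pi(R)=0$ for $|R|>d$. Möbius inversion gives $\sum_{R\supseteq U}\pi(R)=\mu(U)$. Since $\mu(\emptyset)=1$, $\pi$ is a probability distribution. Its values are integer multiples of $\gamma^{d+1}$.

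Let $N=\lambda^{(2d+2)\lceil1/\kappa\rceil}$, and take $N\pi(R)$ tumours with alteration set $R$, for each $R$. For fixed $k$ and $\kappa$, this data set has size polynomial in $m$ and can be written down in polynomial time. Every leaf has $g_l=\gamma$.

By inclusion–exclusion,

$$
1-g(S)=\sum_{U\subseteq S}(-1)^{|U|}\mu(U)=\sum_{i=0}^d\binom{|S|}i(-\gamma)^i+\eta f(S).
$$

As $d$ is odd, the Bonferroni inequalities place the last sum between $(1-\gamma)^{|S|}-(n\gamma)^{d+1}$ and $(1-\gamma)^{|S|}$. Thus

$$
\eta\big(f(S)-\tfrac12\big)\ \le\ 1-g(S)-(1-\gamma)^{|S|}\ \le\ \eta f(S). \tag{A.8}
$$

Let $\ell_0$ be the value of $\ell$ for the model in which the alterations are independent, each with probability $\gamma$.

*Trees that display no satisfying assignment.* Suppose that $f(L_v)\le0$ for every hidden vertex $v$ of a tree $T$. By (A.8), and by (A.3) at $a=1$, we have $t_v\ge\rho(v,L_v)\ge1$. Theorem 1 gives $\hat p_v=1$ at all hidden vertices and $\hat p_l=\gamma$ at all leaves. The maximum of $\ell$ on $T$ is therefore $\ell_0$.

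*The gain from a satisfying assignment.* Suppose that $f(S)=1$. Put $\zeta=1-g(S)$ and $\zeta_0=(1-\gamma)^{|S|}$. By (A.8), $\zeta-\zeta_0\ge\eta/2\ge\gamma^{d+1}$. Take the tree with a single hidden vertex $v$, with $Ch(v)=S$ and all other leaves attached to the root. Set $p_v=(1-\zeta)/(1-\zeta_0)\in(0,1)$, and $p_l=\gamma$ for all leaves.

Relative to the independence model, the probability of a profile is multiplied by $\zeta/\zeta_0$ if the profile has no alteration in $S$, and by $(1-\zeta)/(1-\zeta_0)$ otherwise. Pinsker's inequality now gives

$$
N(\ell^*-\ell_0)\ \ge\ N\,D(\zeta\Vert\zeta_0)\ \ge\ 2N\gamma^{2d+2}\ \ge\ 2N^{1-\kappa}.
$$

*Conclusion.* Let $T$ be a topology whose maximized log-likelihood is at least $N\ell^*-N^{1-\kappa}$. If $\Phi$ is satisfiable, this value exceeds $N\ell_0$, so $T$ has a hidden vertex $v$ with $f(L_v)=1$. If $\Phi$ is unsatisfiable, no such vertex exists. Inspecting the hidden vertices of $T$ therefore decides satisfiability. The case $k=3$ proves NP-hardness. Since $n=m+2$ and $N$ is polynomial in $m$, a running time of $(2-\delta)^n\,\mathrm{poly}(n,N)$ would decide $k$-CNF satisfiability in time $(2-\delta)^m\,\mathrm{poly}(m)$ for every fixed $k$. ∎
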